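\documentclass[prl,aps,twocolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{proposition}{Proposition}

\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Cs}{{\cal C}_s}
\newcommand{\Bo}{B^{\rm opt}_N}
\newcommand{\hF}{\widehat F}
\newcommand{\hB}{\widehat B_N}
\newcommand{\cZ}{{\cal Z}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{The least bias of conservative free-energy estimates\\
when the work has a Gaussian component}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study how far the bias of the Jarzynski free-energy estimator can be
reduced when the work is the sum of a Gaussian term of known variance $s^2$
and an independent, unknown remainder. We compare all conservative
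estimators, namely those that keep the one-sided guarantee of the Jarzynski
estimator whatever the remainder. For a near-Gaussian remainder and large
dissipation $\mu$, we find the least bias from $N$ measurements to leading
order in $\mu$. The Random Energy Model transition moves from
$(\log N)/\mu=1$ to $\theta/\sinh\theta$, where
$1/\cosh\theta=1-s^2/2\mu$ is held fixed. Below this value, a remainder with
finitely many levels reproduces the data and has an extensively different
free energy. For an exactly Gaussian remainder we also compute the leading
finite-$N$ corrections. For an arbitrary remainder and large $s$, the
Gaussian term adds at most $s^2/3+o(s^2)+O(\log\log N)$ to the required
$\log N$, against $s^2/2$ for the Jarzynski estimator. The constant $1/3$ is
optimal for every compressed-exponential tail in the limit where $s^2$ is a
small fraction of the dissipation.
\end{abstract}

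\maketitle

Equilibrium free-energy differences can be extracted from irreversible
experiments. When a protocol can be run in one direction only, the basic tool
is the Jarzynski equality $\la e^{-W}\ra=e^{-\Delta F}$ \cite{JE}, where the
average is over the work distribution (WD) and $k_BT=1$. From $N$ independent
work values one forms the estimator
\beq
\Delta F_N=-\log\frac1N\sum_{i=1}^Ne^{-W_i}.
\label{JE}
\eeq
Its error $B_N=\Delta F_N-\Delta F$ stays large until the sample contains
rare negative values of the dissipated work $D=W-\Delta F$, and this takes
exponentially many measurements \cite{gore,J06,YHJ,CD}.

Palassini and Ritort \cite{PR} computed the bias $\la B_N\ra$ through a
mapping onto the Random Energy Model (REM); see also Ref.~\cite{SSO}. For a
Gaussian WD with $\la D\ra=\mu$, their scaling limit is
\beq
{\cal B}_{\rm REM}=\mu\,(1-\sqrt\lambda)_+^2,\qquad
\lambda=\frac{\log N}{\mu},
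\label{REM}
\eeq
where $x_+=\max(x,0)$. They improved on Eq.~(\ref{JE}) by fitting the tail of
the WD and subtracting the predicted bias. As they stressed, this relies on
the fit remaining valid in a region that has not been sampled. Recent
alternatives use additional information, such as whole trajectories or an
estimate of the entropy production \cite{LJ,MV}. This leaves open how much of
the bias can be removed using the work values alone, without trusting an
extrapolation of the tail.

In this Letter we answer this question for near-Gaussian WDs with a known
Gaussian component, and we obtain a sharp general bound on the cost of such a
component. We assume that
\beq
W=V+G,
\label{model}
\eeq
where $G$ is a centered Gaussian of known variance $s^2$, independent of $V$.
The term $G$ may be the work on a decoupled linear degree of freedom. It may
also be additive instrument noise, as in Ref.~\cite{noise}, in which case the
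physical free energy is $\Delta F+s^2/2$ and all errors are unchanged. Let
$\Cs$ be the set of WDs of the form (\ref{model}), with no condition on $V$
except $\la e^{-V}\ra<\infty$.

No estimator is accurate on all of $\Cs$, because an unobservably rare value
of $V$ can lower $\Delta F$ by any amount. A one-sided guarantee is possible.
We call an estimator $\hF$ {\it conservative} if
\beq
\la e^{-\hF}\ra\le e^{-\Delta F}\quad\mbox{for every WD in }\Cs .
\label{cons}
\eeq
The Jarzynski estimator satisfies this with equality. A conservative
estimator has nonnegative bias, and it falls below $\Delta F-t$ with
probability at most $e^{-t}$. If its bias tends to zero, then so does its
error $U$ in probability, since $\la e^{-U}-1+U\ra\le\la U\ra$. For a given
WD $P$, let $\Bo$ be the infimum of the bias at $P$ over all conservative
estimators, including those designed for that particular $P$.

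{\it Estimator --}
One estimator, depending only on $s$ and $N$, attains all our upper bounds.
It follows the principle of optimizing a functional over a confidence band
\cite{donoho,IW}. Put
\beq
\dist(P,Q)=\sup_I\big|\sqrt{P(I)}-\sqrt{Q(I)}\big|,
\eeq
where $I$ runs over left and right half-lines. For $N\ge3$ let
$\Lambda=(\log N)^2$ and
$\eta=N^{-1/2}[2+\sqrt{2\Lambda+\log(4N+4)}\,]$. With $P_N$ the empirical
distribution, define
\beq
F_+=\sup\{\Delta F(Q):Q\in\Cs,\ \dist(P_N,Q)<\eta\},
\eeq
where $\sup\emptyset=-\infty$. Finding $e^{-F_+}$ is a linear program in the
law of $V$. The estimator is
\begin{align}
\hF_N={}&\min\{\Delta F_N+\Lambda,\ \max\{F_+,\Delta F_N-\Lambda\}\}
\nonumber\\
&+\log(1+2e^{-\Lambda}).
\label{est}
\end{align}
It is conservative for every $s>0$ (Sec.~1 of the Supplemental Material
below, which contains all proofs).

{\it Scaling limit --}
We call $V$ {\it near-Gaussian} if its density lies everywhere between $1/K$
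and $K$ times a Gaussian density of variance $\tau^2$, with
$\log K=o(\tau^2)$ as $\tau\to\infty$. The ratio of the two densities is
otherwise arbitrary, so the mean and variance do not determine $\Delta F$.
The parameters are $\lambda=(\log N)/\mu$ and
\beq
\mu=\frac{\tau^2+s^2}{2},\quad
\cosh\theta=1+\frac{s^2}{\tau^2},\quad
\lambda_c=\frac{\theta}{\sinh\theta}.
\label{defs}
\eeq
The scaling limit is $\mu\to\infty$ with $\theta>0$ fixed and $\lambda$ in a
compact subset of $(0,\infty)$. Write $\hB=\la\hF_N\ra-\Delta F$. Two
sequences of WDs are {\it indistinguishable} if the total variation distance
between their $N$-sample laws tends to zero.

\begin{theorem}
Let $P\in\Cs$ have near-Gaussian $V$. In the scaling limit, both $\Bo$ and
$\hB$ equal ${\cal B}+o(\mu)$, where
\beq
{\cal B}=\frac{\mu}{\cosh\theta}
\left(1-\sqrt{\lambda/\lambda_c}\right)_+^2 .
\label{main}
\eeq
If $\liminf\lambda>\lambda_c$, both are $O(e^{-c\mu})$ for some $c>0$.
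If $\limsup\lambda<\lambda_c$, there is a WD $Q\in\Cs$, indistinguishable
from $P$, with $\Delta F(Q)-\Delta F(P)={\cal B}+o(\mu)$.
\end{theorem}

The curve (\ref{main}) tends to the REM curve (\ref{REM}) as $\theta\to0$.
For every $\theta>0$ the transition occurs at $\lambda_c<1$, so the saving in
measurements is exponential in $\mu$. For $s^2/2\mu=0.5$, $0.9$ and $0.99$
one finds $\lambda_c=0.76$, $0.30$ and $0.053$. In the range
$\lambda_c<\lambda<1$ the free energy is recovered although, with high
probability, none of the work values that dominate $\la e^{-W}\ra$ has been
observed. This does not mean that adding noise helps. At fixed $\tau$ the
threshold $\log N=\frac12\tau^2\theta\coth\theta$ increases with $s$, but
only logarithmically for large $s/\tau$.

The last statement of Theorem 1 limits every estimator, conservative or not.
Any procedure that is accurate at $P$ for $\lambda<\lambda_c$, including a
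tail fit, is wrong at $Q$ by ${\cal B}+o(\mu)$, and no test on the same data
can reliably detect the failure. Under $Q$ the variable $V$ takes about
$(\log N)/2\theta$ values, so it is the work in a sudden quench of a
finite-level system.

The mechanism is as follows. We expand the ratio of the density of $V$ to the
Gaussian one in eigenfunctions of a harmonic oscillator. Adding $G$ damps
level $n$ by $e^{-n\theta/2}$, a diagonalization used by Polyanskiy and Wu in
another statistical problem \cite{PW}; see also Ref.~\cite{kim}. Thus $N$
measurements resolve about $(\log N)/\theta$ levels. Among positive measures
that share these levels, a Gauss quadrature rule has the largest free energy.
Its last node lies near the classical turning point of the highest resolved
level, and the transition occurs when this node reaches the saddle point of
$\la e^{-V}\ra$. Gauss rules have been used to approximate Gaussian mixtures
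\cite{WV,MWY}, and rescaled Gauss--Hermite rules appear in Ref.~\cite{KOG}.
That the sample extreme is not the best detector of a rare Gaussian component
is known from sparse detection \cite{DJ}. To our knowledge, the least bias
and its threshold have not been determined before.

{\it Finite-$N$ corrections --}
For a Gaussian WD our bounds also match beyond the leading order. Let
$\xi=\tau(1-\sqrt{\lambda/\lambda_c})$, and let $-a=-2.338\ldots$ be the
first zero of the Airy function.

\begin{theorem}
Let $V$ be Gaussian, and let $B$ denote either $\Bo$ or $\hB$. In the scaling
limit with $\limsup\lambda<\lambda_c$,
\beq
B={\cal B}+a\,\xi\sqrt{\tanh\theta}
\left(\frac{2\theta}{\log N}\right)^{1/6}+O(\log\mu).
\label{glass}
\eeq
In the critical region, where $\xi$ stays bounded,
\beq
B=-\log\left[\tfrac12\operatorname{erfc}(\xi/\sqrt2)\right]+o(1).
\label{crit}
\eeq
\end{theorem}

At $\lambda=\lambda_c$ the least bias tends to $\log2$, the value found in
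Ref.~\cite{PR} for the Jarzynski estimator at $\lambda=1$. Below the
transition the two problems differ. The correction in Eq.~(\ref{glass}) grows
as $\mu^{1/3}$, whereas the REM correction is logarithmic.

{\it General tails --}
The gain is not restricted to near-Gaussian WDs. Let
$\Delta F_V=-\log\la e^{-V}\ra$, and let $D_*\ge0$ satisfy
\beq
\la e^{-(V-\Delta F_V)}\,;\,V<\Delta F_V-D_*\ra\to0 .
\label{Dstar}
\eeq
By the Crooks relation \cite{crooks}, $D_*$ bounds the typical dissipation of
$V$ in the reverse process. In the absence of $G$, the Jarzynski estimator
converges once $N\gg e^{D_*}$ \cite{J06,CD}.

\begin{theorem}
Let $s\to\infty$, and take any sequence of WDs in $\Cs$ obeying
Eq.~(\ref{Dstar}). If
\beq
\frac{N}{(\log N)^4}\ge\exp\left(D_*+\frac{s^2}{3}+s^{3/2}\right),
\label{third}
\eeq
then $\hF_N-\Delta F\to0$ in probability.
\end{theorem}

In contrast, when the reverse dissipation of $V$ is concentrated at
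$D_*+o(s^2)$, the Jarzynski estimator needs
$\log N\ge D_*+s^2/2-o(s^2)$ (Sec.~3.1). The proof of Theorem 3 replaces the
weight $e^{-W}$ by a kernel built from an Airy function.

To show that $1/3$ cannot be lowered, we consider the tails studied in
Ref.~\cite{PR}. Let $V=V_c-\Omega E$, where $E$ has a fixed density with
\beq
p_E(u)\sim q\,u^{-\alpha}e^{-u^\delta}\quad(u\to\infty),\qquad\delta>1,
\label{tail}
\eeq
and put $D_0=(\Omega/\delta)^{\delta/(\delta-1)}$.

\begin{theorem}
Assume Eq.~(\ref{tail}), and let $\Omega\to\infty$ with $s^2=\epsilon D_0$
for a fixed $\epsilon\in(0,1]$. Write $\log N=D_0+\beta s^2+o(D_0)$ with
$\beta$ fixed. There is a constant $C_\delta$, depending only on $\delta$,
such that:
(i) if $\beta>1/3$, then $\hF_N-\Delta F\to0$ in probability;
(ii) if $\beta<1/2$, then $B_N\to\infty$ in probability;
(iii) if $\beta<1/3-C_\delta\epsilon$, then no conservative estimator has an
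error tending to zero in probability.
\end{theorem}

Some information such as Eq.~(\ref{model}) is needed for these gains. Without
it, the REM bias of Ref.~\cite{PR} cannot be reduced at leading order, for
any $\delta$.

\begin{proposition}
Assume Eq.~(\ref{tail}) and $s=0$. If $\Omega\to\infty$ and $(\log N)/D_0$
has a limit in $(0,1)$, then
\[
\Bo\ge(\delta-1)D_0+\log N-\Omega(\log N)^{1/\delta}-o(D_0).
\]
\end{proposition}

In summary, a known independent Gaussian component permits an exponential
saving over the Jarzynski estimator while keeping its one-sided guarantee,
and for near-Gaussian work Eq.~(\ref{main}) gives the exact extent of the
improvement. The results are asymptotic, and we have not tested $\hF_N$ at
experimental sample sizes. The exact threshold for $\delta\ne2$ at a finite
ratio $s^2/D_0$ remains open.

\clearpage
\onecolumngrid
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

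\begin{center}{\large\bf Supplemental Material}\end{center}

We write $Z(P)=e^{-\Delta F(P)}$. The centered Gaussian density of variance
$v$ is $\phi_v$, with $\phi=\phi_1$, and $\Phi$ is the standard normal
distribution function. For finite measures with densities $p,p'$ let
$H=\|\sqrt p-\sqrt{p'}\|_2$. We use the standard bounds $H^2\le\|p-p'\|_1$
and $H^2\le\int(p-p')^2/p$. Adding the same positive measure to both
arguments does not increase $H$. For probability measures, the total
variation distance between the $N$-sample laws is at most $\sqrt N H$.

\section*{1. Two general bounds}

\begin{lemma}
Let the $N$-sample laws of $P,Q\in\Cs$ be at total variation distance
$\varepsilon$, and let $\Delta=\Delta F(Q)-\Delta F(P)$. Every conservative
estimator has bias at $P$ at least
\[
(1-\varepsilon)\Delta+(1-\varepsilon)\log(1-\varepsilon)
+\varepsilon\log\varepsilon .
\]
\end{lemma}

\begin{proof}
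Let $U=\hF-\Delta F(P)$, and let $\Pi=\min(P^{\otimes N},Q^{\otimes N})$,
which has mass $1-\varepsilon$. Equation (\ref{cons}) at $Q$ gives
$\int e^{-U}d\Pi\le e^{-\Delta}$. At $P$ it gives
$\int e^{-U}d(P^{\otimes N}-\Pi)\le1$. By Jensen's inequality, the integrals
of $U$ against these two measures are at least
$(1-\varepsilon)[\Delta+\log(1-\varepsilon)]$ and
$\varepsilon\log\varepsilon$, respectively. Add them.
\end{proof}

For $P\in\Cs$ define
\beq
\omega(P)=\sup\{\Delta F(Q)-\Delta F(P):Q\in\Cs,\ \dist(P,Q)\le2\eta\}.
\eeq
For every $Q$ in this supremum and every half-line $I$,
\beq
|Q(I)-P(I)|\le4\eta\sqrt{P(I)}+4\eta^2 .
\label{band}
\eeq

\begin{lemma}
Let $s>0$. The estimator $\hF_N$ is conservative. For every $P\in\Cs$, we have
$0\le F_+-\Delta F\le\omega(P)$ with probability at least $1-e^{-2\Lambda}$,
and
\beq
\hB\le\omega(P)+\la(D-\Lambda)_+\ra+3e^{-\Lambda}.
\label{upper}
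\eeq
\end{lemma}

\begin{proof}
The relative entropy between Bernoulli laws with parameters $p'$ and $p$ is
at least $(\sqrt{p'}-\sqrt p)^2$. For a fixed half-line, Chernoff's bound
therefore shows that $|\sqrt{P_N(I)}-\sqrt{P(I)}|\ge u$ has probability at
most $2e^{-Nu^2}$. Apply this to the left and right half-lines of $P$-mass
$j/N$, $0\le j\le N$. Every other half-line lies between two consecutive
ones, and $\sqrt{(j+1)/N}-\sqrt{j/N}\le N^{-1/2}$. Thus
\[
{\rm Prob}\{\dist(P,P_N)\ge u+N^{-1/2}\}\le(4N+4)e^{-Nu^2}.
\]
Replacing $W_1$ by an independent copy changes $\dist(P,P_N)$ by at most
$N^{-1/2}$. Taking $u=\eta-2N^{-1/2}$, we see that the event
${\cal E}=\{\dist(P,P_N)\ge\eta\}$ has probability at most $e^{-2\Lambda}$,
even conditionally on $W_1$. Outside ${\cal E}$ the WD $P$ is admissible in
the definition of $F_+$, and the triangle inequality gives
$0\le F_+-\Delta F\le\omega(P)$.

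Put $J=e^{-\Delta F_N}$. By symmetry,
$\la J1_{\cal E}\ra=\la e^{-W_1}1_{\cal E}\ra\le e^{-2\Lambda}Z(P)$. By
Eq.~(\ref{est}),
\[
(1+2e^{-\Lambda})\,e^{-\hF_N}\le e^{-\Lambda}J+Z(P)+e^{\Lambda}J1_{\cal E}.
\]
Averaging proves Eq.~(\ref{cons}). Equation (\ref{est}) also gives
\[
\hF_N-\Delta F\le\omega(P)+(B_N-\Lambda)_++2\Lambda1_{\cal E}+2e^{-\Lambda}.
\]
Since $B_N\le N^{-1}\sum_iD_i$, convexity gives
$\la(B_N-\Lambda)_+\ra\le\la(D-\Lambda)_+\ra$. Together with
$2\Lambda e^{-\Lambda}\le1$, this proves Eq.~(\ref{upper}).
\end{proof}

\section*{2. Near-Gaussian work: proof of Theorems 1 and 2}

In this section the positive constants $C,c$ may depend on $\theta$ and on
the range of $\lambda$. Let $m$ be the mean of the reference Gaussian, and
use the variables $y=(m-V)/\tau$ and $x=(m-W)/\tau$. Then $x$ is $y$ plus an
independent Gaussian of variance $\cosh\theta-1$. For $Q\in\Cs$, let $Q_y$ be
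the law of $y$ and let $M_Q=Q_y/\phi$. Up to a factor independent of $Q$,
$Z(Q)$ equals
\beq
\cZ(Q)=\int e^{\tau y-\tau^2/2}\,dQ_y=\int\phi(y-\tau)\,dM_Q(y).
\eeq
For the true WD we have $dM_P=r(y)\,dy$ with $1/K\le r\le K$. Hence
$1/K\le\cZ(P)\le K$, and the density $p$ of $x$ lies between $\gamma/K$ and
$K\gamma$, where $\gamma=\phi_{\cosh\theta}$.

\subsection*{2.1 Oscillator levels}

Let $h_n$ be the orthonormal Hermite functions. They are uniformly bounded,
and they obey Mehler's formula \cite{DLMF}: for $t>0$,
\beq
\sum_{n\ge0}e^{-nt}h_n(x)h_n(y)=\frac{1}{\sqrt{\pi(1-e^{-2t})}}
\exp\left[-\frac{x^2+y^2}{2}\coth t+\frac{xy}{\sinh t}\right].
\label{mehler}
\eeq
Both $h_n'$ and $xh_n$ are combinations of $h_{n\pm1}$ with coefficients
$O(\sqrt{n+1})$. In particular
$\|h_n\|_1\le C\|(1+x^2)^{1/2}h_n\|_2\le C\sqrt{n+1}$. Put
\[
v=\tanh\theta,\quad v'=2\cosh\theta\tanh\frac\theta2,\quad
\psi_n(y)=v^{-1/4}h_n(y/\sqrt v),\quad
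\chi_n(x)=v'^{-1/4}h_n(x/\sqrt{v'}).
\]
For a constant $C_0>0$ we then have
\beq
\frac{\phi(y)\,\phi_{\cosh\theta-1}(x-y)}{\sqrt{\gamma(x)}}
=C_0\sum_{n\ge0}e^{-n\theta/2}\chi_n(x)\psi_n(y).
\label{svd}
\eeq
Indeed, take $t=\theta/2$ in Eq.~(\ref{mehler}). The coefficients of
$-y^2/2$, $-x^2/2$ and $xy$ in the two exponents agree, because
\[
\frac{\coth(\theta/2)}{v}=1+\frac1{\cosh\theta-1},\quad
\frac{\coth(\theta/2)}{v'}=\frac1{\cosh\theta-1}-\frac1{2\cosh\theta},\quad
\sqrt{vv'}\,\sinh\frac\theta2=\cosh\theta-1 .
\]

Define $g_n=C_0^{-1}e^{n\theta/2}\chi_n/\sqrt\gamma$. This is a polynomial
times a decaying Gaussian, since $v'<2\cosh\theta$. By Eq.~(\ref{svd}),
$g_n*\phi_{\cosh\theta-1}=\psi_n/\phi$. Therefore
\beq
\int g_n(x)\,dQ(x)=\int\psi_n\,dM_Q ,
\label{coef}
\eeq
and this identity also holds when $Q_y$ is a finite measure of any mass. We
need the two estimates
\beq
\int|g_n'|\sqrt\gamma\,dx\le C(n+1)e^{n\theta/2},\qquad
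\int|g_n'|\,dx\le C(n+1)e^{n\theta}.
\label{gn}
\eeq
The function $e^{-n\theta/2}g_n'\sqrt\gamma$ is a combination of
$\chi_{n\pm1}$ with coefficients $O(\sqrt{n+1})$, which gives the first. For
the second, keep only the $n$th term of Eq.~(\ref{mehler}) on the diagonal,
with $t=\theta+1/(n+1)$. This gives
\[
\chi_n(x)^2\le Ce^{n\theta}e^{-x^2\tanh(t/2)/v'}
\le Ce^{n\theta}\gamma(x)\,e^{-cx^2/(n+1)} .
\]
Hence $\int|\chi_n|\gamma^{-1/2}dx\le C\sqrt{n+1}\,e^{n\theta/2}$, and the
second estimate follows.

\subsection*{2.2 Gauss rules}

Let $\nu$ be a measure with a positive density and Gaussian decay. Let
$y_1<\dots<y_k$ and $w_i>0$ be its $k$-point Gauss rule, which integrates
polynomials of degree less than $2k$ exactly. We use two classical facts.
First, for real $t$, the polynomial of degree less than $2k$ that matches
$e^{ty}$ and its derivative at the nodes lies below $e^{ty}$ everywhere. This
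follows from the Hermite remainder formula. Second, for $t\ge0$ the
Posse--Markov--Stieltjes inequalities \cite{freud} give
\beq
\sum_{i<k}w_ie^{ty_i}\le\int_{-\infty}^{y_k}e^{ty}\,d\nu
\le\sum_{i\le k}w_ie^{ty_i}.
\label{pms}
\eeq
For a function $r$ with $1/K\le r\le K$, take $d\nu=\phi_vr\,dy$ and define
\[
M_k[r]=\sum_{i=1}^k\frac{w_i}{\phi_v(y_i)}\,\delta_{y_i},\qquad
\ell_k[r]=y_k,\qquad
b_k[r]=\frac{w_k}{\phi_v(y_k)},\qquad
\cZ_k[r]=\int\phi(y-\tau)\,dM_k[r].
\]
For $r=1$, the asymptotics of the largest Hermite zero \cite{DLMF} and of the
Hermite Christoffel function \cite{LL} give
\beq
\ell_k[1]=\sqrt v\,\big(2\sqrt k-a\,k^{-1/6}\big)+O(k^{-1/2}),\qquad
b_k[1]=O(k^{-1/6}).
\label{edge}
\eeq

\begin{lemma}
Let $1/K\le r\le K$, and write $\ell=\ell_k[r]$.

(a) The measures $M_k[r]$ and $r\,dy$ give the same integrals to
$\psi_0,\dots,\psi_{2k-1}$. If $M_Q$ gives these integrals too, then
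$\cZ(Q)\ge\cZ_k[r]$. Every atom of $M_k[r]$ has mass at most $CK$.

(b) For some $\vartheta\in[0,1]$,
\beq
\cZ_k[r]=\int_{-\infty}^{\ell}\phi(y-\tau)r(y)\,dy
+\vartheta\,b_k[r]\,\phi(\ell-\tau)
+O\big(Ke^{-\tau^2/(2-2v)}\big).
\label{Zk}
\eeq

(c) If $k\to\infty$ with $\log K=o(k)$, then
$|\ell-\ell_k[1]|\le C\sqrt{\log2K}$. If $|r-1|\le\varepsilon\le1/2$, then
$|\ell-\ell_k[1]|\le C\varepsilon\sqrt k$.
\end{lemma}

\begin{proof}
(a) The span of $\psi_0,\dots,\psi_{2k-1}$ consists of $\phi_v$ times the
polynomials of degree less than $2k$. This gives the first claim. For each
$u$, the function $f_u(y)=\phi_v(y-u)/\phi_v(y)$ is a positive multiple of
$e^{uy/v}$. Integrating its polynomial minorant gives
\beq
(M_k[r]*\phi_v)(u)\le(M*\phi_v)(u)
\label{minor}
\eeq
both for $M=M_Q$ and for $dM=r\,dy$. In the first case, convolve with
$\phi_{1-v}$ and evaluate at $\tau$ to get $\cZ_k[r]\le\cZ(Q)$. In the second
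case we get $M_k[r]*\phi_v\le K$, so each atom has mass at most
$K/\phi_v(0)$.

(b) For $u\ge0$, Eq.~(\ref{pms}) reads
\beq
0\le(M_k[r]*\phi_v)(u)-\int_{-\infty}^\ell\phi_v(y-u)r(y)\,dy
\le b_k[r]\,\phi_v(\ell-u).
\label{pms2}
\eeq
For $u<0$ the difference in the middle has absolute value at most $K$.
Integrate against $\phi_{1-v}(u-\tau)$, which gives mass at most
$e^{-\tau^2/(2-2v)}$ to $u<0$.

(c) Take two functions $r_1,r_2$ with values in $[1/K,K]$. Write
$\ell^{(j)}=\ell_k[r_j]$ and $e_j=r_j*\phi_v-M_k[r_j]*\phi_v$. Then
\[
e_j(u)=\min_R\int(f_u-R)\,\phi_v\,r_j\,dy ,
\]
where $R$ runs over the polynomials of degree less than $2k$ with $R\le f_u$.
Indeed, the Gauss rule integrates $R$ exactly, and the Hermite interpolant
attains the minimum. It follows that $e_2\le K^2e_1$.

Let $h=\sqrt{2v\log(4K^4)}$, suppose that $\ell^{(1)}\ge h$, and put
$u=\ell^{(1)}-h$. By Eq.~(\ref{pms2}), $e_1(u)\le Ke^{-h^2/2v}$. Hence
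$e_2(u)\le1/(4K)$ and $(M_k[r_2]*\phi_v)(u)\ge3/(4K)$. If we had
$\ell^{(2)}\le u-h$, every node $y$ of the second rule would satisfy
$\phi_v(y-u)\le e^{-h^2/2v}\phi_v(y-u+h)$. Equation (\ref{minor}) would then
give $(M_k[r_2]*\phi_v)(u)\le Ke^{-h^2/2v}\le1/(4K)$, a contradiction. Thus
$\ell^{(2)}>\ell^{(1)}-2h$. Since $h=o(\sqrt k)$, we may apply this first to
$(r_1,r_2)=(1,r)$ and then to $(r,1)$, which proves the first claim.

For the second claim, recall that $\ell_k[r]$ is the maximum of
$\int yR^2\phi_vr\,dy\big/\int R^2\phi_vr\,dy$ over nonzero polynomials $R$
of degree less than $k$. The Hermite recurrence and the Cauchy--Schwarz
inequality give $\int|y|R^2\phi_v\,dy\le2\sqrt{vk}\int R^2\phi_v\,dy$.
Replacing $r$ by $1$ therefore changes each quotient by at most
$C\varepsilon\sqrt k$.
\end{proof}

\subsection*{2.3 The indistinguishable work distribution}

Let $Q_k\in\Cs$ be the WD for which $y$ has law $\phi M_k[r]/n_k$, where
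$n_k$ is the normalizing constant.

\begin{lemma}
We have $H(P,Q_k)+|\sqrt{n_k}-1|\le CK^{3/2}k\,e^{-k\theta}$ and
$\cZ(Q_k)=\cZ_k[r]/n_k$.
\end{lemma}

\begin{proof}
Let $\tilde p$ be the density of $n_kQ_k$ in the variable $x$. The function
$(\tilde p-p)/\sqrt\gamma$ is square integrable. By Eq.~(\ref{coef}), its
coefficient on $\chi_n$ is
\[
C_0e^{-n\theta/2}\left(\int\psi_n\,dM_k[r]-\int\psi_nr\,dy\right).
\]
By Lemma 3(a), the bracket vanishes for $n<2k$, and otherwise its absolute
value is at most $CK(k+\sqrt{n+1})$. Parseval's identity and $p\ge\gamma/K$
give
\[
\|\sqrt{\tilde p}-\sqrt p\|_2^2\le K\int\frac{(\tilde p-p)^2}{\gamma}\,dx
\le CK^3k^2e^{-2k\theta}.
\]
Normalizing $\sqrt{\tilde p}$ moves it in $L^2$ by
$|\sqrt{n_k}-1|\le\|\sqrt{\tilde p}-\sqrt p\|_2$. The last identity is the
definition of $\cZ_k[r]$.
\end{proof}

Choose
\beq
k_+=\left\lceil\frac{\log N+12\log(K\mu)}{2\theta}\right\rceil,\qquad
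k_-=\left\lfloor\frac{\log N-12\log(K\mu)}{2\theta}\right\rfloor .
\label{kpm}
\eeq
By Lemma 4, $\sqrt N H(P,Q_{k_+})=O(\mu^{-5})$. Thus $Q_{k_+}$ is
indistinguishable from $P$, and Lemma 1 gives
\beq
\Bo\ge[1-O(\mu^{-5})]\,\Delta-o(1),\qquad
\Delta=\Delta F(Q_{k_+})-\Delta F(P)
=\log\frac{\cZ(P)}{\cZ_{k_+}[r]}+o(1).
\label{LB}
\eeq

\subsection*{2.4 All work distributions compatible with the data}

\begin{lemma}
Let $Q\in\Cs$ with $\dist(P,Q)\le2\eta$, and put
$\varepsilon_k=CKk\,(\sqrt K\eta e^{k\theta}+\eta^2e^{2k\theta})$ with $C$
large enough. If $\varepsilon_k\le1/2$, there is a function $r'$ with
$|r'/r-1|\le\varepsilon_k$ and $\cZ(Q)\ge\cZ_k[r']$.
\end{lemma}

\begin{proof}
Let $d_n=\int\psi_n\,d(M_Q-M_P)=\int g_n\,d(Q-P)$. The smaller of the two
tails of $P$ at $x$ is at most $CK\gamma(x)$. By Eq.~(\ref{band}), the
distribution functions of $P$ and $Q$ differ at $x$ by at most
$C\eta\sqrt{K\gamma(x)}+4\eta^2$. Integration by parts and Eq.~(\ref{gn})
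give
\[
|d_n|\le C(n+1)\big(\sqrt K\eta e^{n\theta/2}+\eta^2e^{n\theta}\big).
\]
Set $r'=r+\sum_{n<2k}d_n\psi_n$. The $\psi_n$ are uniformly bounded and
$r\ge1/K$, so $|r'/r-1|\le\varepsilon_k$. In particular
$1/(2K)\le r'\le2K$. By orthonormality, $r'dy$ and $M_Q$ give the same
integrals to $\psi_0,\dots,\psi_{2k-1}$. Now apply Lemma 3(a) to $r'$.
\end{proof}

In the scaling limit $N\eta^2=O(\mu^2)$, so $\varepsilon_{k_-}=O(\mu^{-4})$.
Moreover $\Lambda=\lambda^2\mu^2$ and $\Delta F\ge m-\mu-\log K$, while the
density of $W$ is at most $K$ times a Gaussian density of mean $m$ and
variance $2\mu$. The last two terms of Eq.~(\ref{upper}) are therefore
$O(e^{-c\mu^2})$. For every $k\le k_-$ we obtain
\beq
\Bo\le\hB\le\sup_{|r'/r-1|\le\varepsilon_k}
\log\frac{\cZ(P)}{\cZ_k[r']}+O(e^{-c\mu^2}).
\label{UB}
\eeq

\subsection*{2.5 Evaluation of the bounds}

Since $\log N=\frac12\lambda\tau^2\cosh\theta$, the choice
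$k=(\log N)/2\theta$ gives
\beq
2\sqrt{vk}=\tau\sqrt{\lambda/\lambda_c}=\tau-\xi .
\label{turn}
\eeq

{\it Theorem 1.}
Let $k=k_\pm$, and let the weight be $r$ or any $r'$ in Eq.~(\ref{UB}). By
Lemma 3(c) and Eqs.~(\ref{edge}) and (\ref{turn}), the last node is
$\ell=\tau-\xi+o(\tau)$, which is positive for large $\mu$. The first term in
Eq.~(\ref{Zk}) is within a factor $2K$ of $\Phi(\ell-\tau)$. The second is at
most $CK(1+\tau)\Phi(\ell-\tau)$. The third is exponentially smaller than the
first, because $\Phi(\ell-\tau)\ge\Phi(-\tau)$ and $v>0$. Hence
\beq
-\log\cZ_k=\tfrac12(\tau-\ell)_+^2+O(\log K\mu).
\label{logZ}
\eeq
The right side is $\frac12\xi_+^2+o(\mu)={\cal B}+o(\mu)$, and
$|\log\cZ(P)|\le\log K$. Equations (\ref{LB}) and (\ref{UB}) now prove the
first and last statements of the theorem, with $Q=Q_{k_+}$.

If $\liminf\lambda>\lambda_c$, fix $\lambda'$ strictly between these two
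numbers and use $k=\lfloor\lambda'\mu/2\theta\rfloor$ in Eq.~(\ref{UB}). Then
$\varepsilon_k\le e^{-c\mu}$ and $\ell_k[r']\ge(1+c)\tau$. Equation
(\ref{Zk}) gives $\cZ_k[r']\ge(1-\varepsilon_k)\cZ(P)-CKe^{-c\mu}$. Since
$\cZ(P)\ge1/K$ and $\log K=o(\mu)$, the bias is exponentially small.
\hfill$\square$

{\it Theorem 2.}
Now $K=1$, $r=1$, $\cZ(P)=1$ and $r'=1+O(\mu^{-4})$. By Lemma 3(c) and
Eqs.~(\ref{edge}), (\ref{kpm}) and (\ref{turn}), both $\ell=\ell_{k_+}[1]$
and $\ell=\ell_{k_-}[r']$ satisfy
\[
\tau-\ell=\xi+a\sqrt v\left(\frac{2\theta}{\log N}\right)^{1/6}
+O\left(\frac{\log\mu}{\sqrt\mu}\right).
\]
If $\limsup\lambda<\lambda_c$, then $\xi$ is positive and of order
$\sqrt\mu$. Substitution in Eq.~(\ref{logZ}) shows that both bounds
(\ref{LB}) and (\ref{UB}) have the expansion (\ref{glass}). If $\xi$ is
bounded, Eqs.~(\ref{Zk}) and (\ref{edge}) give
$\cZ_{k_+}[1]=\Phi(-\xi)+o(1)$ and $\cZ_{k_-}[r']\ge\Phi(-\xi)-o(1)$. This
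proves Eq.~(\ref{crit}).
\hfill$\square$

\section*{3. General tails}

The {\it tilted law} is the joint law of $(V,G)$ reweighted by $e^{-D}$.
Under it the two variables remain independent, $V$ is reweighted by
$e^{-(V-\Delta F_V)}$, and $G$ is Gaussian with mean $-s^2$ and variance
$s^2$. Also $\Delta F=\Delta F_V-s^2/2$.

\subsection*{3.1 The Airy kernel: proof of Theorem 3}

Use the variables $y=\Delta F_V-V-D_*-s$ and $x=y-G$. Here $\Delta F_V$
always refers to the true WD $P$, so this is the same change of variables for
all $Q$. Put $z=\la e^y\ra_P=e^{-D_*-s}$ and $b=s^{3/2}$. Define
\begin{align}
S(y)&=\frac1{2\pi i}\int_{{\rm Re}\,\zeta=t}
\exp\left[\frac{s^2\zeta^3}{3}+\frac{b\zeta^2}{2}-\zeta y\right]
\frac{d\zeta}{\zeta}, & t&>0,\\
g(x)&=\frac1{2\pi i}\int_{{\rm Re}\,\zeta=t}
\exp\left[\frac{s^2\zeta^3}{3}+\frac{b\zeta^2}{2}
-\frac{s^2(1-\zeta)^2}{2}+(1-\zeta)x\right]\frac{d\zeta}{\zeta},
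& t&\ge\tfrac12 .
\end{align}
For $\zeta=t+iu$, the coefficient of $u^2$ in the real part of the exponent
is $-s^2t-b/2$ in the first integral and $-s^2(t-\frac12)-b/2$ in the second.
Both integrals thus converge absolutely and do not depend on $t$ in the
stated ranges. They are real, and Fubini's theorem gives
$(g*\phi_{s^2})(y)=e^yS(y)$.

Without the cubic term, $S(y)$ would equal $\Phi(-y/\sqrt b)$. The difference
of the two integrands is entire, so its contour can be moved to $t=0$. This
gives, for all $y$,
\beq
|S(y)-\Phi(-y/\sqrt b)|\le\frac1{2\pi}\int\frac{s^2u^2}{3}e^{-bu^2/2}du
\le s^2b^{-3/2}=s^{-1/4}.
\eeq
By Eq.~(\ref{Dstar}), $y\le-s$ with tilted probability tending to one, and
$s/\sqrt b\to\infty$. Consequently
\beq
\la g\ra_P=z\,[1+o(1)],\qquad
\la g\ra_Q\le(1+s^{-1/4})\la e^y\ra_Q\quad\mbox{for every }Q\in\Cs .
\label{cert}
\eeq

It remains to compare $\la g\ra_P$ and $\la g\ra_Q$ when
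$\dist(P,Q)\le2\eta$. For $t\ge1/2$ we have $|1-\zeta|\le|\zeta|$.
Differentiating $g$ and taking $t=\frac12,1,2$ gives, for $s\ge1$,
\beq
|g'(x)|\le\min\left\{e^{-s^2/12+b/8+x/2},\ e^{s^2/3+b/2},\
e^{13s^2/6+2b-x}\right\}.
\label{gprime}
\eeq
In particular $g'$ is integrable, and
\[
\la g\ra_Q-\la g\ra_P=\int g'(x)\,[Q(x,\infty)-P(x,\infty)]\,dx .
\]
Let $X=10\log N$. Equation (\ref{third}) implies $\log N\ge D_*+s^2/3+b$, and
so $z\ge1/N$. By the first and third bounds in Eq.~(\ref{gprime}), the region
$|x|>X$ contributes $O(N^{-3})=o(z)$. On $|x|\le X$ we use Eq.~(\ref{band}),
the first two bounds in Eq.~(\ref{gprime}), and Markov's inequality
$P(x,\infty)\le ze^{s^2/2-x}$. This region contributes at most
\[
8X\left(\eta\sqrt z\,e^{s^2/6+b/8}+\eta^2e^{s^2/3+b/2}\right)
\le8Xz(\sqrt\kappa+\kappa),\qquad
\kappa=\frac{\eta^2}{z}\,e^{s^2/3+b/2}.
\]
Since $\eta^2=O((\log N)^2/N)$, Eq.~(\ref{third}) gives
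$X^2\kappa=O(e^{s-b/2})\to0$. Thus $\la g\ra_Q=z[1+o(1)]$ uniformly in $Q$.
Equation (\ref{cert}) now gives $Z(Q)/Z(P)=\la e^y\ra_Q/z\ge1-o(1)$, that is,
$\omega(P)\to0$. By Lemma 2, $F_+-\Delta F\to0$ in probability.

Finally, we check that the truncation in Eq.~(\ref{est}) is inactive with
probability tending to one. The tilted probability of $V>\Delta F_V+1$ is at
most $1/e$. The tilted probability of $-D_*\le V-\Delta F_V\le1$ is therefore
eventually at least $1/2$, and its true probability is at least $e^{-D_*}/2$.
Since $Ne^{-D_*}\to\infty$, with probability tending to one some measurement
has $V\le\Delta F_V+1$ and $G\le0$. Then
$B_N\le\log N+s^2/2+1\le\Lambda/2$. Also $B_N\ge-\Lambda/2$ except with
probability at most $e^{-\Lambda/2}$. Hence $\hF_N-\Delta F\to0$ in
probability.
\hfill$\square$

{\it Comparison with the Jarzynski estimator.}
Suppose that $\Delta F_V-V=D_*+o(s^2)$ in tilted probability. Then
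$-D=D_*+s^2/2+o(s^2)$ in tilted probability. Let
$\log N\le D_*+\beta s^2$ with a fixed $\beta<1/2$, and put $t=\log N+s$.
The probability that some $D_i<-t$ is at most $Ne^{-t}\to0$, while
$\la e^{-D};D\ge-t\ra\to0$. Hence $e^{-B_N}\to0$ in probability. This is the
usual necessity argument for importance sampling \cite{CD}.

\subsection*{3.2 Compressed exponentials: proof of Theorem 4 and the
Proposition}

We may take $V_c=0$. Let $p$ now be the density of $y=-V=\Omega E$, and put
\[
y_*=\delta D_0,\qquad {\cal I}(y)=(y/\Omega)^\delta=D_0(y/y_*)^\delta .
\]
Then ${\cal I}(y_*)=D_0$ and ${\cal I}'(y_*)=1$, and ${\cal I}''(y_*)$ is a
constant multiple of $1/D_0$. Values of $E$ below any fixed bound contribute
at most $e^{O(\Omega)}=e^{o(D_0)}$ to $\la e^y\ra$. Laplace's method and
Eq.~(\ref{tail}) therefore give
\beq
\la e^y\ra\sim p(y_*)\,e^{y_*}\sqrt{2\pi/{\cal I}''(y_*)},\qquad
\log p(y_*)=-D_0+O(\log D_0),
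\label{laplace}
\eeq
and $y=y_*+O(\sqrt{D_0})$ in tilted probability. Thus
$\Delta F_V-V=D_0+O(\sqrt{D_0})$ in tilted probability. Parts (i) and (ii) of
Theorem 4 follow from Sec.~3.1 with $D_*=D_0+D_0^{2/3}$.

{\it Part (iii).}
We place a Gaussian under the tail of $p$ and replace it by its Gauss rule.
Let $A=[y_*/2,3y_*/2]$, and let $\Gamma$ be the Gaussian law with mean
$y_*-\tau^2$ and variance $\tau^2=c_\delta D_0$. Choose $c_\delta>0$,
depending only on $\delta$, so small that for large $D_0$
\[
{\cal I}''\le1/\tau^2\ \mbox{ on }A,\qquad1-\Gamma(A)\le e^{-3D_0}.
\]
The power-law factor in Eq.~(\ref{tail}) varies by a bounded ratio on $A$.
Taylor's formula therefore gives, for $y\in A$ and a constant $c_1>0$,
\[
p(y)\ge c_1p(y_*)\exp\left[-(y-y_*)-\frac{(y-y_*)^2}{2\tau^2}\right]
=\rho\,\phi_{\tau^2}(y-y_*+\tau^2),\qquad
\rho=c_1\sqrt{2\pi}\,\tau\,p(y_*)\,e^{\tau^2/2}.
\]
In particular $\rho\,\Gamma(A)\le1$. By Eq.~(\ref{laplace}), there is a
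constant $c_2>0$ such that
\beq
\log\rho=-D_0+\frac{\tau^2}{2}+o(D_0),\qquad
\rho\int e^y\,d\Gamma=c_1\sqrt{2\pi}\,\tau\,p(y_*)e^{y_*}
\ge c_2\la e^y\ra .
\label{piece}
\eeq

Define $\theta$ by $\cosh\theta=1+s^2/\tau^2=1+\epsilon/c_\delta$, and let
$k=\lfloor\frac14\tau^2\coth\theta-\tau^{3/2}\rfloor$. Apply Sec.~2.3 to
$\Gamma$, with $r=K=1$, and call the resulting $k$-point law $\Gamma_k$. By
Eq.~(\ref{edge}), $\ell_k[1]-\tau\to-\infty$. Lemma 4 and Eq.~(\ref{Zk}) then
give
\beq
H(\Gamma*\phi_{s^2},\Gamma_k*\phi_{s^2})^2
\le e^{-\frac12\tau^2\theta\coth\theta+o(D_0)},\qquad
\int e^y\,d\Gamma_k=o\left(\int e^y\,d\Gamma\right).
\label{piece2}
\eeq
Let $Q\in\Cs$ be the WD for which $y$ has the probability law
\[
p(y)\,dy-\rho\,\Gamma|_A+\rho\,\Gamma(A)\,\Gamma_k .
\]
The measure $e^yd\Gamma$ is proportional to a Gaussian centered at $y_*$, and
a fraction $1-o(1)$ of its mass lies in $A$. Equations (\ref{piece}) and
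(\ref{piece2}) therefore give $Z(Q)\le[1-c_2+o(1)]Z(P)$.

To bound $H(P,Q)$, remove the common part $p\,dy-\rho\,\Gamma|_A$ and use the
triangle inequality:
\[
H(P,Q)^2\le3\rho\left[2(1-\Gamma(A))
+H(\Gamma*\phi_{s^2},\Gamma_k*\phi_{s^2})^2\right]
\le Ce^{-3D_0}+e^{-D_0-\beta_\theta s^2+o(D_0)},
\]
where
\[
\beta_\theta=\frac{\theta\coth\theta-1}{2(\cosh\theta-1)}
\ge\frac13-C'\theta^2\ge\frac13-\frac{2C'}{c_\delta}\,\epsilon
\]
for an absolute constant $C'$. Put $C_\delta=2C'/c_\delta$. If
$\beta<1/3-C_\delta\epsilon$, then $NH(P,Q)^2\to0$, so $P$ and $Q$ are
indistinguishable. If $\hF-\Delta F(P)\to0$ in probability under $P$, the
same holds under $Q$. Then $\liminf\la e^{-\hF}\ra_Q/Z(P)\ge1$, which
contradicts Eq.~(\ref{cons}) at $Q$.
\hfill$\square$

{\it The Proposition.}
Let $u_N=(\log N+\sqrt{\log N})^{1/\delta}$, and let $Q$ be $P$ conditioned
on $E\le u_N$. By Eq.~(\ref{tail}), ${\rm Prob}\{E>u_N\}=o(1/N)$, so $P$ and
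$Q$ are indistinguishable. For large $\Omega$ we have $\Omega u_N<y_*$, and
$y-{\cal I}(y)$ is increasing on $[0,y_*]$. Hence
\[
\log Z(Q)\le\Omega u_N-u_N^\delta+o(D_0)
=\Omega(\log N)^{1/\delta}-\log N+o(D_0).
\]
By Eq.~(\ref{laplace}), $\log Z(P)=(\delta-1)D_0+o(D_0)$. Lemma 1 gives the
claim.
\hfill$\square$

\end{document}
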